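\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof and a Correction of the One-Shot Rate-Distortion-Classification Formula for Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the one-shot rate-distortion-classification (RDC) formula of Nguyen, Nguyen, and Bose. The setting is a Bernoulli source $X$, a binary reconstruction $\hat X$ under Hamming distortion, common randomness $U$, and a label $S$ obtained from $X$ through a binary symmetric channel. The formula was stated for a constraint on $H(S|\hat X)$, but its derivation constrains $H(S|\hat X,U)$. For the latter constraint, we prove it in a few lines and for all parameter values from one observation: once all randomness is fixed, a message about a bit either reveals the bit or is constant. For the constraint on $H(S|\hat X)$, we show that the formula is false in general. The same observation, together with a comparison of two Z-channels, gives the correct function and the exact set of points where the formula fails. The dual distortion-rate-classification (DRC) function follows under either constraint.
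\end{abstract}

\section{Introduction}
Classical lossy compression trades rate against the fidelity of a reconstruction~\cite{Cover2006}. When the reconstruction is to be viewed or classified, a third requirement enters. Blau and Michaeli~\cite{Blau2019} added a perception constraint. Wang \emph{et al.}~\cite{Wang2025} studied a classification constraint, which limits the conditional entropy of a label $S$ given the reconstruction $\hat X$.

For one source symbol and a shared random seed $U$, several such problems have explicit solutions. Qian \emph{et al.}~\cite{Qian2022} treated binary sources under a perception constraint. Liu \emph{et al.}~\cite{Liu2022} reduced coding with a prescribed output law to a random choice of deterministic maps. Following these works, Nguyen, Nguyen, and Bose~\cite[Theorem~2]{Nguyen2026} gave a closed form for the one-shot rate-distortion-classification (RDC) function of a Bernoulli source. Their derivation, the only one we know, eliminates the message, invokes the support lemma, and lists the four maps of $\{0,1\}$ to itself. It then reduces a four-variable linear program to one variable and examines four patterns of active constraints with the help of an entropy lemma.

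One step of that derivation changes the problem. In~\cite[Eq.~(15c)]{Nguyen2026}, the quantity $H(S|\hat X)$ is replaced by an average over the seed, which equals $H(S|\hat X,U)$. The same step appears in~\cite[Appendix~C]{NguyenMEC}. The two quantities differ, because a classifier that sees the seed can tell a transmitted zero from a default zero. We show that \cite[Theorem~2]{Nguyen2026} is false if its constraint is read literally, so it cannot be proved in that form.

In this paper, we settle both readings. Theorem~\ref{thm:seed} establishes the formula of~\cite{Nguyen2026}, over its whole parameter range, for the constraint $H(S|\hat X,U)\le C$ that its derivation uses. The proof is a single averaging argument and applies directly to randomized codes. It needs no cardinality bound, linear program, or analysis of active constraints. Theorem~\ref{thm:blind} gives the correct function for $H(S|\hat X)\le C$ with binary $\hat X$; we have not found this result in the literature. The results of~\cite{Nguyen2026} on fixed and universal representations are not considered here.

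Several ingredients are due to others. The optimal code and its scalar parameter already occur in~\cite{Nguyen2026}, as the solution of the linear program. Adjoining private randomness to the seed is a standard device, used in~\cite{Liu2022,Nguyen2026}. The relation between rate and total variation that we rederive for Theorem~\ref{thm:blind} is known in channel simulation: see Li and El Gamal~\cite[Proposition~1]{Li2018} for binary outputs, and Coban, Shkel, and Telatar~\cite[Lemma~3]{Coban2026} for binary inputs. Z-channels also arise in other extremal problems for binary channels; see, e.g.,~\cite{Pichler2026}. Our proofs invoke none of these results and use only basic properties of entropy and relative entropy~\cite[Chapter~2]{Cover2006}.

\section{RDC Tradeoff When the Classifier Sees the Seed}

\subsection{Problem Formulation}
Let $X\sim\mathrm{Bern}(q)$ and $S=X\oplus S_1$, where $S_1\sim\mathrm{Bern}(\epsilon)$ is independent of $X$ and $0\le q,\epsilon\le\frac12$. These parameters are called $q_X$ and $q_{S_1}$ in~\cite{Nguyen2026}. Logarithms are to base two, and $H_b$ is the binary entropy function. Write
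\[
\epsilon*w=\epsilon+(1-2\epsilon)w,\qquad m=1-\epsilon*q .
\]
Thus $H(S)=H_b(m)$ and $H(S|X)=H_b(\epsilon)$.

\begin{definition}[\textbf{One-Shot Code}]
A code consists of a seed $U$ on an arbitrary alphabet, a discrete message $Z$, and a reconstruction $\hat X\in\{0,1\}$, with joint law
\[
p_{X,S}\,p_U\,p_{Z|X,U}\,p_{\hat X|Z,U}.
\]
Its rate is $H(Z|U)$ and its distortion is $P(X\ne\hat X)$.
\end{definition}

\begin{definition}[\textbf{One-Shot RDC Functions}]
For $D\ge0$, consider the codes of distortion at most $D$. The infimum of their rates is denoted by $R_U(D,C)$ under the constraint
\begin{equation}\label{eq:seed}
H(S|\hat X,U)\le C,
\end{equation}
and by $R^*(D,C)$ under the constraint
\begin{equation}\label{eq:blind}
H(S|\hat X)\le C.
\end{equation}
\end{definition}

\textbf{The masking code.}
For $a\in[0,1]$, let
\begin{equation}\label{eq:mask}
U\sim\mathrm{Bern}(a),\qquad Z=\hat X=UX.
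\end{equation}
This code sends $X$ with probability $a$ and otherwise outputs zero. It attains every optimum in this paper. Our results therefore also hold if one minimizes only over codes with $Z=\hat X=f(X,U)$, as in~\cite[Eq.~(4)]{Nguyen2026}.

\subsection{RDC Function for Bernoulli Sources}

\begin{theorem}\label{thm:seed}
Let $0\le q,\epsilon\le\frac12$ and $D\ge0$. Under constraint~\eqref{eq:seed}, the problem is feasible if and only if $C\ge H_b(\epsilon)$. In that case,
\begin{multline}\label{eq:main}
R_U(D,C)=\\
H_b(q)\max\left\{0,\ \frac{q-D}{q},\ \frac{H_b(m)-C}{H_b(m)-H_b(\epsilon)}\right\},
\end{multline}
where a fraction with zero denominator is omitted.
\end{theorem}

\begin{proof}
Appendix~\ref{app:seed} contains the whole argument.
\end{proof}

The three terms in~\eqref{eq:main} are the three branches of~\cite[Theorem~2]{Nguyen2026}. Indeed, the first fraction exceeds the second exactly when
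\[
D<\frac{q\,[C-H_b(\epsilon)]}{H_b(m)-H_b(\epsilon)},
\]
and both are nonpositive exactly when $D\ge q$ and $C\ge H_b(m)$. The ranges printed in~\cite{Nguyen2026} overlap in this last region, where the zero branch must take precedence.

\section{RDC Tradeoff When the Classifier Sees Only the Reconstruction}
We now impose~\eqref{eq:blind}. In the masking code, $\hat X=1$ has probability $aq$ and implies $X=1$. Hence $H(S|\hat X)$ equals
\begin{equation}\label{eq:F}
F(a)=aqH_b(\epsilon)+(1-aq)H_b\!\left(\epsilon*\frac{(1-a)q}{1-aq}\right).
\end{equation}
This function is continuous, with $F(0)=H_b(m)$ and $F(1)=H_b(\epsilon)$. It is nonincreasing by data processing, since masking the output again with an independent bit produces any smaller value of $a$.

\begin{theorem}\label{thm:blind}
Let $0\le q,\epsilon\le\frac12$ and $D\ge0$. Under constraint~\eqref{eq:blind}, the problem is feasible if and only if $C\ge H_b(\epsilon)$. In that case, $R^*(D,C)=a^*H_b(q)$, where
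\[
a^*=\min\{a\in[0,1]:\ (1-a)q\le D,\ F(a)\le C\}.
\]
\end{theorem}

\begin{proof}
This is shown in Appendix~\ref{app:blind}.
\end{proof}

\textbf{A counterexample to the literal statement.}
Take $q=\frac12$, $\epsilon=0$, and $D=C=\frac12$. Formula~\eqref{eq:main} gives rate $\frac12$. However,
\[
F(\tfrac23)=\tfrac23H_b(\tfrac14)=\tfrac43-\tfrac12\log3>\tfrac12,
\]
because $3^3<2^5$. Therefore $R^*(\frac12,\frac12)>\frac23$. The next result locates all such discrepancies.

\begin{corollary}\label{cor:gap}
Let $0<q\le\frac12$, $0\le\epsilon<\frac12$, $D\ge0$, and $C\ge H_b(\epsilon)$. Put $a_D=\max\{0,1-D/q\}$. Then $R^*(D,C)\ge R_U(D,C)$, with strict inequality if and only if
\[
H_b(\epsilon)<C<F(a_D).
\]
\end{corollary}

\begin{proof}
The two functions are compared in Appendix~\ref{app:gap}.
\end{proof}

If $q=0$ or $\epsilon=\frac12$, both classification constraints are vacuous for $C\ge H_b(\epsilon)$, and the two functions agree.

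\section{DRC Functions for Bernoulli Sources}
The distortion-rate-classification (DRC) problem asks for the least distortion at rate at most $R$. To state its solution, put
\begin{equation}\label{eq:L}
L(a)=aH_b(\epsilon)+(1-a)H_b(m).
\end{equation}

\begin{corollary}\label{cor:drc}
Let $0<q\le\frac12$, $0\le\epsilon\le\frac12$, and $R\ge0$. Put $a_R=\min\{1,R/H_b(q)\}$. A code of rate at most $R$ satisfying~\eqref{eq:seed} exists if and only if $C\ge L(a_R)$. One satisfying~\eqref{eq:blind} exists if and only if $C\ge F(a_R)$. Whenever either problem is feasible, its minimum distortion is $q(1-a_R)$.
\end{corollary}

\begin{proof}
The deduction appears in Appendix~\ref{app:drc}.
\end{proof}

Under~\eqref{eq:seed}, this recovers the first branch of~\cite[Theorem~4]{Nguyen2026} for $R\le H_b(q)$, as well as its zero branch. The middle branch of that theorem assigns a distortion to the points with $H_b(\epsilon)\le C<L(a_R)$. At those points no code exists under either constraint.

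\section{Conclusion}
The one-shot Bernoulli RDC formula of~\cite{Nguyen2026} is exact when the classifier sees the seed, and it follows from the fact that a function of one bit is injective or constant. When the classifier sees only the binary reconstruction, the formula is a lower bound that can be strict. The exact answer is then obtained by replacing the affine function $L$ with $F$. Masking codes are optimal in both cases.

\appendix

\subsection{Proof of Theorem~\ref{thm:seed}}\label{app:seed}
Take any code. Let $V$ consist of $U$ and two independent uniform variables with which the encoder and decoder sample their outputs. Then $V$ is independent of $(X,S)$, the message $Z$ is a function of $(X,V)$, and $\hat X$ is a function of $(Z,V)$.

Given $V$, the map $X\mapsto Z$ is injective or constant. Let $a$ be the probability that it is injective. In that case $Z$ reveals $X$. Otherwise $Z$ says nothing about $(X,S)$, and $\hat X$ is a constant, which errs with probability at least $\min\{q,1-q\}=q$. Averaging over $V$ gives, with $L$ as in~\eqref{eq:L},
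\begin{align}
H(Z|U)&\ge H(Z|V)=aH_b(q),\label{eq:r}\\
P(X\ne\hat X)&\ge(1-a)q,\label{eq:d}\\
H(S|\hat X,U)&\ge H(S|Z,V)=L(a).\label{eq:c}
\end{align}
For every $a\in[0,1]$, the masking code~\eqref{eq:mask} meets all three bounds with equality.

Hence $R_U(D,C)$ is $H_b(q)$ times the least $a\in[0,1]$ such that $(1-a)q\le D$ and $L(a)\le C$. Since $L$ is affine and $L(1)=H(S|X)\le H(S)=L(0)$, such an $a$ exists exactly when $C\ge H_b(\epsilon)$. Solving the two inequalities for $a$ gives~\eqref{eq:main}; a zero denominator corresponds to an inequality that then holds for every $a$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
Take any code and define $a$ as in Appendix~\ref{app:seed}. It suffices to prove
\begin{equation}\label{eq:cF}
H(S|\hat X)\ge F(a).
\end{equation}
Indeed, the masking code meets \eqref{eq:r}, \eqref{eq:d}, and \eqref{eq:cF} with equality, and $F$ is continuous with minimum $F(1)=H_b(\epsilon)$.

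\textbf{Reduction to two Z-channels.}
Put
\[
\alpha=P(\hat X=1|X=0),\qquad \beta=P(\hat X=0|X=1),
\]
and $t=1-\alpha-\beta$. We may assume $q>0$, since otherwise both sides of~\eqref{eq:cF} equal $H_b(\epsilon)$. Exchanging the output symbols changes neither $a$ nor $H(S|\hat X)$, so we may also assume $t\ge0$. With probability at least $1-a$ over $V$, the two inputs produce the same output. Thus
\[
t=P(\hat X=1|X=1)-P(\hat X=1|X=0)\le a.
\]
As $F$ is nonincreasing, it is enough to show $H(S|\hat X)\ge F(t)$. If $t=1$, then $\hat X=X$ and equality holds, so let $t<1$.

Conditional entropy is concave in the joint law, and the law of $(S,\hat X)$ is affine in $(\alpha,\beta)$. On the segment $\alpha+\beta=1-t$, $\alpha,\beta\ge0$, the minimum of $H(S|\hat X)$ is therefore attained at $(0,1-t)$ or at $(1-t,0)$. The first endpoint is the masking channel and has value $F(t)$. We show that the value at the second is no smaller.

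\textbf{Comparison of the endpoints.}
Define
\[
J(w)=H_b(\epsilon*w)-H_b(\epsilon),\qquad
\psi(w)=\frac{J(w)}{\sqrt{w(1-w)}},
\]
the latter for $0<w<1$. For an output $y$ of positive probability, let $x_i=P(X=i,\hat X=y)$ and $w=x_1/(x_0+x_1)$. This output contributes $(x_0+x_1)J(w)$ to $H(S|\hat X)-H_b(\epsilon)$.

At each endpoint, one output determines $X$ whenever it occurs. It contributes nothing, because $J(0)=J(1)=0$. The other output contributes $\sqrt{x_0x_1}\,\psi(w)$, where $(x_0,x_1)$ is, respectively,
\[
\bigl(1-q,\ (1-t)q\bigr)\quad\text{or}\quad\bigl((1-t)(1-q),\ q\bigr).
\]
These pairs have the same product, and their sums satisfy $1-tq\ge1-t(1-q)$. So $w(1-w)=x_0x_1/(x_0+x_1)^2$ is no larger for the first pair than for the second. Since $\psi(w)=\psi(1-w)$, it remains only to check that $\psi$ is nondecreasing on $(0,\frac12]$.

\textbf{Monotonicity of $\psi$.}
For $0\le w<1$, put $r=\epsilon*w$ and let
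\[
K(w)=-H_b(\epsilon)-\epsilon\log r-(1-\epsilon)\log(1-r),
\]
with $0\log0=0$. This is the relative entropy of $\mathrm{Bern}(\epsilon)$ with respect to $\mathrm{Bern}(r)$. It is convex in $w$ and $K(0)=0$, so $K(w)/w$ is nondecreasing. For $0<w<1$, substituting $\epsilon*(1-w)=1-r$ verifies the usual expressions for a mutual information and its derivative:
\begin{align*}
J(w)&=(1-w)K(w)+wK(1-w),\\
J'(w)&=(1-2\epsilon)\log\frac{1-r}{r}=K(1-w)-K(w).
\end{align*}
Consequently, for $0<w\le\frac12$,
\begin{align*}
2\sqrt{w(1-w)}\,\psi'(w)
&=2J'(w)-\frac{1-2w}{w(1-w)}\,J(w)\\
&=\frac{K(1-w)}{1-w}-\frac{K(w)}{w}\ \ge\ 0 .
\end{align*}
This proves~\eqref{eq:cF}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
For the masking code, $F(a)-L(a)=I(S;U|\hat X)\ge0$. This is positive when $0<a<1$: given $\hat X=0$, both $U=0$ and $U=1$ have positive probability, and they give $S=1$ the distinct probabilities $\epsilon*q$ and $\epsilon$.

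Let $a^\circ$ be the least $a\in[a_D,1]$ with $L(a)\le C$. Then $R_U(D,C)=a^\circ H_b(q)$ and $a_D\le a^\circ\le a^*\le1$. If $C\ge F(a_D)$, then $a^*=a_D$. If $C=H_b(\epsilon)$, then $a^\circ=1$, because $\epsilon<\epsilon*q\le\frac12$ makes $L$ strictly decreasing. In both cases the rates agree.

Suppose instead that $H_b(\epsilon)<C<F(a_D)$. Continuity of $F$ gives $a_D<a^*<1$, and so $L(a^*)<F(a^*)\le C$. A slightly smaller $a$ still satisfies $a\ge a_D$ and $L(a)\le C$. Hence $a^\circ<a^*$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:drc}}\label{app:drc}
By~\eqref{eq:r}, a code of rate at most $R$ has $a\le a_R$. The lower bounds in \eqref{eq:d}, \eqref{eq:c}, and \eqref{eq:cF} are nonincreasing in $a$, so they remain valid with $a_R$ in place of $a$. The masking code with parameter $a_R$ has rate at most $R$ and attains all three.\hfill$\square$

\end{document}
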